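# Short convergence proofs for the block Bregman method and for underrelaxed MART

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous under-relaxed Bregman algorithm minimizes a strongly zone consistent Bregman function over a feasible system of linear inequalities, provided the blocks are used almost cyclically and the weights and relaxation parameters stay away from zero. We give a short proof of this theorem of Katsekpor, based on one inequality for the gain in the Lagrangian. We also give a short, independent proof of his theorem on cyclic MART for a nonnegative matrix and positive, possibly inconsistent, data. There the positive relaxation parameters need only tend to zero and have infinite sum.

## 1 Introduction

This paper reproves the convergence theorem for block Bregman methods in Katsekpor's thesis [7, Theorem 3.2.1], which is Theorem 3.1 below. The underlying row-action method is due to Bregman [1]. Censor and Lent [3] treated almost cyclic control, and De Pierro and Iusem [6] introduced the relaxation used here; see also [4, Chapter 6]. Dual coordinate ascent with more general costs and controls is studied in [9, 13].

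The proof in [7] follows [6]. When the sign constraint on a multiplier cuts a step short, that proof builds an auxiliary point, identifies it as a projection onto a further hyperplane, and follows these points and hyperplanes to the limit. None of this is necessary. Once the next iterate is held fixed, the contribution of each row to the gain in the Lagrangian is an *affine* function of its step length. It is therefore enough to look at the two endpoints: no step and the full step.

The Lagrangian as a measure of progress, and the conclusion by complementary slackness, come from [1, 3, 6]. Section 2 describes the method and Section 3 proves the theorem. Section 4, which is independent, proves the convergence theorem of the thesis for inconsistent problems [7, Theorem 5.2.7]. No cited result is used without proof.

## 2 The problem

Let $S\subset\mathbb R^n$ be nonempty, open and convex. For $f:\bar S\to\mathbb R$, put
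$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\qquad(y\in\bar S,\ x\in S).$$
We write $f\in B(S)$, and call $f$ a *Bregman function with zone $S$*, if the following hold.

- **(B1)** $f$ is continuous and strictly convex on $\bar S$, and continuously differentiable on $S$.
- **(B2)** The sublevel sets of each $D(y,\cdot)$ and each $D(\cdot,x)$ are bounded.
- **(B3)** If $v^k\in S$ and $v^k\to v$, then $D(v,v^k)\to0$.
- **(B4)** If $v^k\to v$, $\{u^k\}$ is bounded and $D(u^k,v^k)\to0$, then $u^k\to v$.

Let $A$ have nonzero rows $a^1,\dots,a^m$, and let $b\in\mathbb R^m$. Write $s(y)=b-Ay$ for the vector of slacks, $H_i=\{y\mid s_i(y)=0\}$ and $C=\{y\mid s(y)\ge0\}$. The problem is
$$\min f(y)\quad\text{subject to}\quad y\in C\cap\bar S.\tag{2.1}$$

The Bregman projection of $x\in S$ onto a hyperplane $H$ is the minimizer of $D(\cdot,x)$ on $H\cap\bar S$. *Strong zone consistency* with respect to $H_i$ means that this projection lies in $S$ whenever $H$ is $H_i$ or a parallel hyperplane between $x$ and $H_i$.

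### 2.1 The simultaneous under-relaxed algorithm

Partition $\{1,\dots,m\}$ into nonempty blocks $I_1,\dots,I_M$, and fix $\epsilon,\bar\epsilon>0$.

**Algorithm 2.1** ([7, Algorithm 3.1.1]).

(i) **Initialization.** Take $x^0\in S$ and $z^0\in\mathbb R^m_+$ with $\nabla f(x^0)=-A^Tz^0$.

(ii) **Iterative step.** Choose a block $I_{t(k)}$, a number $\alpha^k\in[\epsilon,1]$, and weights $\lambda_i^k\ge\bar\epsilon$, $i\in I_{t(k)}$, with sum $1$. For $i\in I_{t(k)}$, let $p_i^k\in S$ be the relaxed Bregman projection of $x^k$ and $\theta_i^k$ its Lagrange multiplier. That is,
$$\nabla f(p_i^k)=\nabla f(x^k)+\theta_i^ka^i,\qquad\langle a^i,p_i^k-x^k\rangle=\alpha^ks_i(x^k).\tag{2.2}$$
Put $c_i^k=\min(z_i^k/\lambda_i^k,\ \theta_i^k)$. With $e^i$ the $i$th unit vector, define $x^{k+1}\in S$ and $z^{k+1}$ by
$$\nabla f(x^{k+1})=\nabla f(x^k)+\sum_{i\in I_{t(k)}}\lambda_i^kc_i^ka^i,\qquad z^{k+1}=z^k-\sum_{i\in I_{t(k)}}\lambda_i^kc_i^ke^i.\quad\diamondsuit\tag{2.3}$$

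As in [7], the theorem concerns any sequence that the algorithm produces. The further standing assumptions of [7], namely essential smoothness and a condition for inverting $\nabla f$ in (2.3), play no part in the convergence proof.

### 2.2 Preliminary results

By induction, $z^k\ge0$ and $\nabla f(x^k)=-A^Tz^k$. Hence $f(y)-\langle z^k,s(y)\rangle-D(y,x^k)$ is affine in $y$ with zero gradient. Calling its constant value $L_k$, we have
$$f(y)-\langle z^k,s(y)\rangle=L_k+D(y,x^k)\qquad(y\in\bar S).\tag{2.4}$$
Thus $L_k$ is the value of the Lagrangian at $(x^k,z^k)$.

Next, (2.2) and the monotonicity of $\nabla f$ give
$$\alpha^k\theta_i^ks_i(x^k)=\langle\nabla f(p_i^k)-\nabla f(x^k),\,p_i^k-x^k\rangle\ge0.\tag{2.5}$$
Call the step of row $i\in I_{t(k)}$ *full* if $c_i^k=\theta_i^k$, and *clipped* otherwise. A clipped step has $0\le c_i^k=z_i^k/\lambda_i^k<\theta_i^k$. So, by (2.3) and (2.5),
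$$z_i^{k+1}=0\quad\text{and}\quad s_i(x^k)\ge0\qquad\text{for a clipped step.}\tag{2.6}$$

We use (B4) in the following known form (compare [11]).

**Lemma 2.2.** *If $u^k,v^k\in S$, $\{v^k\}$ is bounded and $D(u^k,v^k)\to0$, then $u^k-v^k\to0$.*

*Proof.* Otherwise, along a subsequence, $v^k$ converges and $\|u^k-v^k\|\ge\delta>0$. Move $u^k$ along the segment towards $v^k$ until the distance equals $\delta$. By convexity, this does not increase $D(u^k,v^k)$. The new points are bounded and contradict (B4). □

## 3 Convergence results

**Theorem 3.1.** *Suppose that*

*(i) $f\in B(S)$;*

*(ii) $f$ is strongly zone consistent with respect to $H_1,\dots,H_m$;*

*(iii) the control is almost cyclic: for some $r$, any $r$ consecutive iterations use every block;*

*(iv) $C\cap\bar S\ne\emptyset$.*

*Then every sequence $\{x^k\}$ generated by Algorithm 2.1 converges to the unique solution of (2.1).*

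The proof rests on one inequality.

**Proposition 3.2.** *There are points $q_i^k\in\{x^k,p_i^k\}$, with $q_i^k=p_i^k$ for every full step, such that*
$$L_{k+1}-L_k\ \ge\sum_{i\in I_{t(k)}}\lambda_i^k\big[D(x^{k+1},q_i^k)+D(q_i^k,x^k)\big].\tag{3.1}$$

*Proof.* Subtract (2.4) for $k$ from (2.4) for $k+1$, both at $y=x^{k+1}$. Since the weights have sum $1$,
$$L_{k+1}-L_k=\sum_{i\in I_{t(k)}}\lambda_i^k\varphi_i(c_i^k),\qquad\text{where}\quad\varphi_i(c)=D(x^{k+1},x^k)+c\,s_i(x^{k+1}).$$
The function $\varphi_i$ is affine, and $c_i^k$ lies between $0$ and $\theta_i^k$. Hence $\varphi_i(c_i^k)\ge\varphi_i(\theta_i^k)$ or $\varphi_i(c_i^k)\ge\varphi_i(0)$.

In the first case, which includes every full step, take $q_i^k=p_i^k$. By (2.2), the function $D(y,x^k)+\theta_i^ks_i(y)-D(y,p_i^k)$ is affine in $y$ with zero gradient. (This is the three-point identity of [5].) Equating its values at $x^{k+1}$ and $p_i^k$ gives
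$$\varphi_i(\theta_i^k)=D(x^{k+1},p_i^k)+D(p_i^k,x^k)+\theta_i^ks_i(p_i^k).$$
The last term equals $(1-\alpha^k)\theta_i^ks_i(x^k)$, which is nonnegative by (2.5).

Otherwise take $q_i^k=x^k$. The bracket in (3.1) is then exactly $\varphi_i(0)$. □

*Proof of Theorem 3.1.* Let $y\in C\cap\bar S$. Since $\langle z^k,s(y)\rangle\ge0$, (2.4) gives
$$L_k+D(y,x^k)\le f(y).\tag{3.2}$$
By (3.1) and (3.2), $\{L_k\}$ is nondecreasing and bounded, so $L_{k+1}-L_k\to0$. Also $D(y,x^k)\le f(y)-L_0$, so $\{x^k\}$ is bounded by (B2). Each distance in (3.1) is at most $(L_{k+1}-L_k)/\bar\epsilon$. Applying Lemma 2.2 first to $(q_i^k,x^k)$ and then to $(x^{k+1},q_i^k)$, we get
$$\max_{i\in I_{t(k)}}\|q_i^k-x^k\|\to0,\qquad x^{k+1}-x^k\to0.\tag{3.3}$$

Let $x^k\to x^*\in\bar S$ along an infinite set $N$ of indices, and consider any row $i$ with $s_i(x^*)\ne0$. For large $k\in N$, let $l<k$ be the last iteration that used row $i$. Then $k-l\le r$, so $x^l\to x^*$ by (3.3). If the step of row $i$ at iteration $l$ is full, (2.2) gives
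$$\epsilon\,|s_i(x^l)|\le\|a^i\|\,\|q_i^l-x^l\|.$$
The left side has a positive limit and the right side tends to zero. So for all large $k\in N$ the step is clipped, and (2.6) gives $s_i(x^l)\ge0$ and $z_i^k=z_i^{l+1}=0$.

It follows that $x^*\in C$ and that $\langle z^k,s(x^*)\rangle=0$ for all large $k\in N$. For these $k$, (2.4) and (3.2) yield
$$f(x^*)=L_k+D(x^*,x^k)\le f(y)+D(x^*,x^k).$$
By (B3), $f(x^*)\le f(y)$. Thus every limit point of the bounded sequence $\{x^k\}$ solves (2.1). By strict convexity there is only one solution, so the sequence converges to it. □

## 4 Analysis of inconsistent problems

In this section $A=(a^i_j)$ is nonnegative with nonzero rows, and $b$ and $x^0$ are positive. The multiplicative algebraic reconstruction technique (MART) sets $x^{(k,0)}=x^k$,
$$x_j^{(k,i)}=x_j^{(k,i-1)}\left(\frac{b_i}{\langle a^i,x^{(k,i-1)}\rangle}\right)^{\lambda_ka_j^i}\qquad(i=1,\dots,m),\tag{4.1}$$
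and $x^{k+1}=x^{(k,m)}$. With $0\ln0=0$, put
$$K(u,x)=\sum_j\Big(u_j\ln\frac{u_j}{x_j}+x_j-u_j\Big),\qquad F_i(x)=K(\langle a^i,x\rangle,b_i),$$
and $F(x)=\sum_iF_i(x)=K(Ax,b)$.

The function $F$ is convex and continuous on $\mathbb R^n_+$. It depends only on the coordinates that belong to nonzero columns of $A$, and is coercive in those. Its set $X$ of minimizers on $\mathbb R^n_+$ is therefore nonempty, closed and convex. Since $K(\cdot,b)$ is strictly convex, $Au$ is the same for all $u\in X$. Let $x^*$ be the unique minimizer on $X$ of the strictly convex, coercive function $K(\cdot,x^0)$.

**Theorem 4.1.** *For $A$, $b$ and $x^0$ as above, if $\lambda_k>0$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $x^k\to x^*$.*

This is [7, Theorem 5.2.7]; see also [8], and [12] for the additive method. The argument in [7] also uses $\sum_k\lambda_k^2<\infty$. We combine the usual estimate for incremental methods (see [10]) with an invariant that Byrne [2] used for simultaneous MART. Write
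$$V_k=K(x^*,x^k),\qquad g_k=F(x^k)-F(x^*)\ge0.$$
The next three subsections form the proof.

### 4.1 Boundedness and descent

Consider one step of (4.1), from $x$ to $x'$, using row $i$. Put $\sigma=\langle a^i,x\rangle>0$, $\ell=\ln(b_i/\sigma)$ and $h_j=\lambda_ka_j^i\ell$, so that $x_j'=x_je^{h_j}$. For every $u\ge0$,
$$K(u,x')-K(u,x)=-\lambda_k\ell\langle a^i,u\rangle+\sum_j(x_j'-x_j).\tag{4.2}$$

Let $k$ be so large that all $\lambda_ka_j^i\le\frac12$. If $x_j'>x_j$, then $a_j^i>0$ and $\sigma<b_i$, so $x_j'\le x_jb_i/\sigma\le b_i/a_j^i$. Hence all subiterates are bounded, and so is $\sigma$.

With $\rho=1+\sqrt{b_i/\sigma}\ge\max(1,e^{h_j})$, we have
$$|e^{h_j}-1|\le\rho|h_j|,\qquad e^{h_j}-1\le h_j+\rho h_j^2.$$
Multiply by $x_j$ and sum over $j$. Since $\rho\sigma|\ell|$ and $\rho\sigma\ell^2$ stay bounded even as $\sigma\downarrow0$, we obtain, uniformly over the steps,
$$\|x'-x\|_1=O(\lambda_k),\qquad\sum_j(x_j'-x_j)\le\lambda_k\ell\sigma+O(\lambda_k^2).$$
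Now $\nabla F_i(x)=-\ell a^i$. So (4.2) and the convexity of $F_i$ give
$$K(x^*,x')-K(x^*,x)\le\lambda_k\big(F_i(x^*)-F_i(x)\big)+O(\lambda_k^2).$$
Sum this over one cycle. The subiterates are within $O(\lambda_k)$ of $x^k$, and each $F_i$ is uniformly continuous on bounded subsets of $\mathbb R^n_+$. Therefore
$$V_{k+1}\le V_k-\lambda_kg_k+o(\lambda_k).\tag{4.3}$$

### 4.2 Limit points

Fix $\delta>0$. We claim that, for some $\eta>0$, every sufficiently large $k$ with $V_k\ge\delta$ has $g_k\ge\eta$.

Otherwise there is a subsequence along which $V_k\ge\delta$, $g_k\to0$ and $x^k\to u$. Then $u\in X$, so $Au=Ax^*$. By (4.2), the difference $K(x^*,x^k)-K(u,x^k)$ does not depend on $k$. At $k=0$ it is nonpositive, by the choice of $x^*$. Hence $V_k\le K(u,x^k)\to0$ along the subsequence, a contradiction.

### 4.3 Convergence of the whole sequence

By (4.3) and the claim, for all large $k$,
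$$V_{k+1}\le V_k-\tfrac12\eta\lambda_k\quad\text{if }V_k\ge\delta,\qquad\qquad V_{k+1}\le2\delta\quad\text{if }V_k<\delta.$$
Since $\sum_k\lambda_k=\infty$, the second case occurs for some such $k$. From then on $V_k\le2\delta$, by induction. As $\delta$ was arbitrary, $V_k\to0$.

The $j$th term of $K(x^*,x)$ is nonnegative and increases strictly as $x_j$ moves away from $x_j^*$ on either side. Hence $x^k\to x^*$. □

## 5 Conclusion

In [7], Theorem 3.1 is reached through three lemmas and six propositions, which in turn use earlier results on Bregman projections. Here the endpoint argument of Proposition 3.2 removes the need for:

- the modified projections and their hyperplanes;
- the lemma on monotonicity of projection parameters;
- the Pythagorean inequality for projections onto convex sets;
- the interlacing of subsequences and the extraction of convergent relaxation parameters.

Feasibility and complementary slackness then come from a single observation: near a limit point, a row that is not tight there eventually takes only clipped steps.

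For MART, working with $K(x^*,x^k)$ removes the logarithmic change of variables, the analysis of stationary points and the square summability of the relaxation parameters.
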